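# THE OPTIMAL EXPONENT FOR ANALYTIC VARIATIONAL INEQUALITIES WITH A MINTY SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a separation–projection method for variational inequalities in $\mathbb R^n$ that have a Minty solution. If the mapping is continuous, the whole sequence of iterates converges to a solution. If it is real analytic, or of a Gevrey class, residual $\varepsilon$ is reached after $O\big((\log\frac1\varepsilon)^{1-2^{-n}}\big)$ evaluations of the mapping. This bound needs no regularity of solutions and no error bound. It is uniform once the dimension, the derivative bounds and the distance to a Minty solution are fixed. The exponent $1-2^{-n}$ is optimal: on the cube, every deterministic method needs $\Omega\big((\log\frac1\varepsilon/\log\log\frac1\varepsilon)^{1-2^{-n}}\big)$ evaluations in the worst case, even if it also receives Jacobians. For $C^p$ mappings we obtain upper and lower bounds whose dependence on $p$ agrees up to a factor $\log p$. Only evaluations of the mapping are counted, and arithmetic is exact.

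## 1 INTRODUCTION

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality VIP$(F,C)$ asks for $x\in C$ such that $\langle F(x),y-x\rangle\ge0$ for all $y\in C$. Its solutions are the zeros of the residual
$$r(x)=\|x-P_C[x-F(x)]\|,$$
where $P_C$ is the Euclidean projection. We assume throughout that the set of Minty solutions,
$$M=\{\bar x\in C:\ \langle F(y),y-\bar x\rangle\ge0\ \text{ for all }y\in C\},\tag{1}$$
is nonempty. Every solvable monotone or pseudomonotone problem has this property.

Under these assumptions, Solodov [11, Theorem 1] proved that a broad class of separation–projection methods generates bounded sequences whose accumulation points are solutions. He obtained convergence of the whole sequence when every solution lies in $M$, and discussed fast convergence under monotonicity and regularity. Ye and He [14] showed that a method which keeps all the separating hyperplanes converges whenever $M\neq\emptyset$; see [2] for set-valued mappings.

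For Lipschitz mappings, dimension-free bounds polynomial in $1/\varepsilon$ are given in [3]. The closest quantitative result is that of Anagnostides, Farina, Sandholm and Zhang [1]. They combine the ellipsoid method with an extragradient step and solve Lipschitz problems in time polynomial in $n$ and $\log(1/\varepsilon)$; a resolvent version appears in [10]. For fixed $n$, these volume arguments give a number of oracle calls proportional to $\log(1/\varepsilon)$. The faster rates known to us require regularity or an error bound, as in [6].

We determine how far the bound $\log(1/\varepsilon)$ can be lowered by smoothness alone. Write $L=\ln(1/\varepsilon)$. A single method, which knows nothing about the smoothness of $F$, has the following properties.

- If $F$ is continuous, its iterates converge to a solution (Theorem 1).
- If $F$ is also real analytic or Gevrey, it reaches residual $\varepsilon$ in $O(L^{1-2^{-n}})$ evaluations. If $F$ is $C^p$, it needs at most $c\,p^{-2^{1-n}}L+O(1)$ evaluations, where $c$ depends only on $n$ and the distance from the starting point to $M$ (Theorem 2).
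- When $C$ is the cube, no deterministic method improves these worst-case bounds by more than logarithmic factors, in $L$ and in $p$ respectively (Theorem 3).

The first property strengthens the conclusion of [11], but it was already available for the method of [14]. Our contribution is the matching pair of Theorems 2 and 3. They show that the worst-case exponent for analytic problems is $\frac12,\frac34,\frac78,\dots$ in dimensions $1,2,3,\dots$. The constants in our upper bounds are exponential in $n$, and the method evaluates $F$ at some points outside $C$.

The method keeps a polytope of candidates for a Minty solution. Once the polytope is thin in some directions, a moderate number of values of $F$ determines $F$ accurately near an entire slice along those directions. The slice can then be removed at once, which makes progress in the remaining directions.

Convergence of the iterates will come from projecting the starting point onto a decreasing sequence of sets, a device used in [12] and [2]. We need it in the following form.

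**Lemma 1** *Let $Q'\subset Q$ be nonempty closed convex sets. Put $q=P_Q[x^0]$, $q'=P_{Q'}[x^0]$ and $\Delta=\|q'-x^0\|^2-\|q-x^0\|^2$. Then $\|q'-q\|^2\le\Delta$. If $u\in Q$ and $\langle u-x^0,q'-u\rangle+\varepsilon>0$, then $\|q'-u\|^2\le\Delta+2\varepsilon$.*

**Proof** For every $u$,
$$\|q'-u\|^2=\|q'-x^0\|^2-\|u-x^0\|^2-2\langle u-x^0,q'-u\rangle .$$
For $u=q$ the inner product is nonnegative, because $q'\in Q$. This gives the first claim. The second follows from $\|u-x^0\|\ge\|q-x^0\|$. □

## 2 GENERAL ALGORITHMIC FRAMEWORK

Fix $x^0\in C$ and a number $R\ge\operatorname{dist}(x^0,M)$. The number $R$ is used only in the analysis.

Given a closed convex set $Q\subset C$ and a tolerance $\varepsilon>0$, a *cut* is an affine function $\ell$ of one of three kinds:

- a *feasibility cut* satisfies $\ell\le0$ on $Q$;
- an *operator cut* is $\ell(w)=\langle F(y),w-y\rangle$ with $y\in C$;
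- an *objective cut* is $\ell(w)=\langle u-x^0,w-u\rangle+\varepsilon$ with $u\in Q$ and $r(u)\le\varepsilon$.

A family of cuts *excludes* a set if, at each point of the set, some member of the family is positive.

**Algorithm 2** Set $Q_0=C$, $q^0=x^0$, $\varepsilon_0=1/(16n)$ and $k=0$.

**Search step.** Find a finite family of cuts for $(Q_k,\varepsilon_k)$ that excludes the cube $q^k+[-1,1]^n$.

**Projection step.** Let $Q_{k+1}$ be the set of points of $Q_k$ at which all operator cuts of the family are nonpositive. Compute $q^{k+1}=P_{Q_{k+1}}[x^0]$.

**Acceptance step.** If an objective cut of the family is positive at $q^{k+1}$, let $x^{k+1}$ be its point $u$ and set $\varepsilon_{k+1}=\varepsilon_k^2$ (a *serious* iteration). Otherwise set $x^{k+1}=x^k$ and $\varepsilon_{k+1}=\varepsilon_k$ (a *null* iteration). Increase $k$ by one and return to the search step.

Operator cuts define the separating hyperplanes of [11]. Any finite number of them, produced for instance by the projection, Newton or splitting subproblems of that paper, may be added to the family. Objective cuts may remove Minty solutions, so they are discarded after each iteration. Their purpose is to keep the accepted points close to $q^{k+1}$.

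**Theorem 1** *Let $F$ be continuous and $M\ne\emptyset$. The search step can always be completed with finitely many evaluations of $F$. However it is completed, at most $R^2$ iterations are null, each serious iteration gives $r(x^{k+1})\le\varepsilon_k$, and $\{x^k\}$ converges to a solution of VIP$(F,C)$.*

**Proof** Operator cuts are nonpositive on $M$. By induction, $M\subset Q_k$ and $\delta_k:=\|q^k-x^0\|^2\le R^2$. Section 3.1 shows that the search step can be completed under this bound.

By Lemma 1, $\|q^j-q^k\|^2\le\delta_j-\delta_k$ for $j\ge k$. Hence $\{\delta_k\}$ converges, and $\{q^k\}$ is a Cauchy sequence. Let $x^*$ be its limit.

No feasibility or operator cut of iteration $k$ is positive at $q^{k+1}$. In a null iteration no objective cut is positive there either, so $q^{k+1}$ lies outside the excluded cube. Then $\delta_{k+1}-\delta_k>1$, which can happen at most $R^2$ times. In particular, $\varepsilon_k\to0$.

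In a serious iteration, $r(x^{k+1})\le\varepsilon_k$ by the definition of an objective cut, and Lemma 1 gives
$$\|x^{k+1}-q^{k+1}\|^2\le\delta_{k+1}-\delta_k+2\varepsilon_k .$$
Thus $x^k\to x^*$, and $r(x^*)=0$ by continuity. □

## 3 TWO SEARCH PROCEDURES

We now fix an iteration and omit its index. Thus $\varepsilon\le1/(16n)$ and $\|q-x^0\|\le R$. Put $L=\ln(1/\varepsilon)$ and $K_0=q+[-1,1]^n$.

Let $\Omega$ be the closed ball of radius $R+5\sqrt n$ about $x^0$, and let $\omega$ be the modulus of continuity of $F$ on $\Omega$. Whenever the derivatives exist near $\Omega$, put
$$D_j=\max\{\|\partial_e^jF(x)\|:\ x\in\Omega,\ \|e\|=1\},\qquad j\ge0,$$
where $\partial_e$ is the directional derivative. Finally, let $\Gamma=\max\{R+5\sqrt n,\ 1+D_0\}$.

We use Grünbaum's inequality [5] in the following form: a halfspace whose boundary contains the centroid of a convex body contains at most $2/3$ of its volume.

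### 3.1 A CENTROID PROCEDURE

This procedure is the classical center-of-gravity method [8], with cuts deepened by an extragradient step as in [1]. It works with a model $G$ of $F$ and a step $0<h\le\varepsilon^2$.

For $x\in\mathbb R^n$ put $\hat x=P_Q[x]$, and define the *trial cut* $\ell_x$ as follows.

(i) If $\|x-\hat x\|\ge h^2$, let $\ell_x(w)=\langle x-\hat x,w-\hat x\rangle/\|x-\hat x\|$.

(ii) Otherwise compute $z=P_C[\hat x-G(\hat x)]$. If $\|z-\hat x\|\le\varepsilon/2$, let $\ell_x(w)=\langle\hat x-x^0,w-\hat x\rangle+\varepsilon$.

(iii) In the remaining case let $y=\hat x+h(z-\hat x)/\|z-\hat x\|$, which lies in $C$, and let $\ell_x(w)=\langle G(y),w-y\rangle$.

Call $\ell_x$ *deep* if $\ell_x(x)\ge h^2$ and $\|\nabla\ell_x\|\le1/h$.

**Procedure Centroid$(T,G,h)$.** Here $T\subset K_0$ is a nonempty polytope. Set $Z=T+[-h^4,h^4]^n$ and repeat the following $\lceil12n\ln(1/h)\rceil$ times.

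Form $\ell_x$ at the centroid $x$ of $Z$. If it is not deep, fail. If it is deep and constant, stop. Otherwise replace $Z$ by $\{w\in Z:\ell_x(w)\le\ell_x(x)\}$.

The procedure uses $G$ at most $25n\ln(1/h)$ times. It does so only within distance $\sqrt n\,h^4+h^2+h\le2h$ of $T$, hence only in $\Omega$.

**Lemma 3** *(a) If Centroid$(T,G,h)$ does not fail, then at each point of $T$ one of its trial cuts exceeds $h^2/2$.*

*(b) It does not fail if $16\Gamma h\le\varepsilon$, $\omega(h)\le\varepsilon/8$, and $\|G-F\|\le h^3$ at all points within distance $2h$ of $T$.*

**Proof** (a) The claim is clear if a constant deep cut occurs. Otherwise, suppose that all the trial cuts are at most $h^2/2$ at some $w\in T$. On the cube $w+[-h^4,h^4]^n$, each of them satisfies
$$\ell_x\le h^2/2+\sqrt n\,h^3\le h^2\le\ell_x(x).$$
This cube therefore remains in $Z$. The initial volume of $Z$ is at most $4^n$, so Grünbaum's inequality gives
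$$(2h^4)^n\le4^n(2/3)^{12n\ln(1/h)}\le(4h^{4.8})^n .$$
This is impossible for $h\le1/256$.

(b) In case (i) the cut is clearly deep. In the other cases $\|x-\hat x\|<h^2$ and $\|\nabla\ell_x\|\le\Gamma\le1/h$. In case (ii), $\ell_x(x)\ge\varepsilon-\Gamma h^2\ge h^2$.

In case (iii), the definition of $z$ gives $\langle G(\hat x),\hat x-z\rangle\ge\|\hat x-z\|^2$, and so $\langle G(\hat x),\hat x-y\rangle\ge h\varepsilon/2$. Also $\|G(y)-G(\hat x)\|\le\omega(h)+2h^3\le\varepsilon/4$. Therefore
$$\ell_x(x)\ge\frac{h\varepsilon}2-\frac{h\varepsilon}4-\Gamma h^2\ge\frac{3h\varepsilon}{16}\ge h^2.\qquad\square$$

When $G=F$, the three kinds of trial cut are feasibility, objective and operator cuts, respectively. Since $F$ is uniformly continuous on $\Omega$, Centroid$(K_0,F,h)$ completes the search step for all sufficiently small $h$. This is the fact used in Theorem 1.

### 3.2 A SLICING PROCEDURE

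For a positive integer $m$, define
$$\nu_l=m^{2^{l-1}},\qquad \tau_l=\nu_1\cdots\nu_{l-1}=\nu_l/m\qquad(l\ge1).\tag{2}$$
In particular $\tau_1=1$ and $\tau_{n+1}=m^{2^n-1}$. The identity $\nu_l=m\tau_l$ is the source of the exponent in both the upper and the lower bound.

The next procedure sets aside thin directions and measures progress by the volume of a projection. This idea is taken from the work of Lobel, Paes Leme and Vladu on contextual search [7]. Here we use the thin directions for interpolation.

**Procedure Slice$(m)$.** The procedure maintains a polytope $K$, orthonormal vectors $e_1,\dots,e_i$ and numbers $\gamma_1,\dots,\gamma_i$ such that
$$|\langle e_l,w\rangle-\gamma_l|\le\varepsilon^{1/\nu_l}\qquad(w\in K,\ l\le i).\tag{3}$$
Let $\pi$ be the orthogonal projection onto $V=\{e_1,\dots,e_i\}^\perp$. Initially $K=K_0$ and $i=0$.

While $K\ne\emptyset$, do the following. If $i<n$ and $\pi K$ has width at most $2\varepsilon^{1/\nu_{i+1}}$ in some unit direction of $V$, take that direction as $e_{i+1}$, choose $\gamma_{i+1}$ so that (3) holds, and increase $i$. Otherwise perform one *pass*, which has three steps.

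**Model step.** Let $t$ be the centroid of $\pi K$, with $t=0$ if $i=n$, and let $T=\{w\in K:\pi w=t\}$. Choose an orthonormal basis of $V$. Let $G$ be the tensor-product Chebyshev interpolant of $F$ on the following box.

- Along $e_l$, $l\le i$, the box has center $\gamma_l$ and half-length $2\varepsilon^{1/\nu_l}$, and we use $8\nu_l$ nodes.
- Along each basis vector $e$ of $V$, it has center $\langle e,t\rangle$ and half-length $2\varepsilon$, and we use $8$ nodes.

**Simulation step.** Run Centroid$(T,G,\varepsilon^2)$, and fail if it fails. Select at most $n+1$ of its trial cuts whose maximum exceeds $\varepsilon^4/2$ throughout $T$. They exist by Lemma 3(a) and Helly's theorem.

**Verification step.** For each selected cut of type (ii), evaluate $F(\hat x)$, and fail if $r(\hat x)>\varepsilon$. In each selected cut of type (iii), replace $G(y)$ by $F(y)$. Fail if the resulting cuts do not exclude $T$. Otherwise record them, and remove from $K$ every point at which one of them is positive.

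All recorded functions are cuts in the sense of Section 2, whatever the quality of the models. So if the procedure does not fail, it completes the search step.

**Lemma 4** *Suppose that $m^{2^n}\le L$.*

*(a) Slice$(m)$ ends, with or without failure, after at most $c_nL/m$ evaluations of $F$, where $c_n=24n^38^n$.*

*(b) Let $p=8\nu_n$. The procedure does not fail if $F$ is $C^p$ near $\Omega$ and*
$$\max\{16\Gamma,\ 8D_1,\ 2n8^nL,\ D_2,\dots,D_p\}\le1/\varepsilon.\tag{4}$$

**Proof** (a) Fix $i<n$, and put $d=n-i$ and $a=\varepsilon^{1/\nu_{i+1}}$. After a completed pass, the compact convex set $\pi K$ no longer contains $t$. It therefore lies in a halfspace whose boundary passes through $t$, and its $d$-dimensional volume has been multiplied by at most $2/3$. Initially this volume is at most $(2\sqrt n)^d$.

At the start of each pass, $\pi K$ has width greater than $2a$ in every direction of $V$. By John's theorem, $\pi K$ contains an ellipsoid and is contained in the $d$-fold concentric dilate of that ellipsoid. Hence $\pi K$ contains a ball of radius $a/d$, and its volume is at least $(2a/d^{3/2})^d$. The number of passes with this value of $i$ is therefore at most
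$$1+3n\ln(n^2/a)=1+6n\ln n+3nL/\nu_{i+1}.$$
For $i=n$ there is at most one pass, since then $T=K$.

Each pass costs at most $8^n\tau_{i+1}+n+1\le2\cdot8^n\tau_{i+1}$ evaluations. Now $\tau_{i+1}/\nu_{i+1}=1/m$, and $\tau_{i+1}\le m^{2^n-1}\le L/m$. Each value of $i$ thus costs at most
$$2\cdot8^n(1+6n\ln n+3n)L/m\le12n^28^nL/m .$$
There are $n+1\le2n$ values of $i$.

(b) Put $h=\varepsilon^2$. By (3), the interpolation box contains every point within distance $\varepsilon\ge2h$ of $T$. Its diameter is at most $4\sqrt n$, so it lies in $\Omega$.

Interpolation of a scalar function $f$ at $d$ Chebyshev nodes, on an interval of half-length $2a$, has error at most $2a^d\max|f^{(d)}|$. As an operator in the uniform norm, it has norm at most $d$ [9]. In each direction of our box, $a^d=\varepsilon^8$.

Let $I_1,\dots,I_n$ be the one-dimensional interpolation operators. Apply the identity
$$I-I_1\cdots I_n=\sum_{l=1}^nI_1\cdots I_{l-1}(I-I_l)$$
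to $\langle e,F\rangle$, for each unit vector $e$. The total number of nodes is at most $8^nL$. Hence, by (4),
$$\|F-G\|\le2n8^nL\,\varepsilon^8\max_{j\le p}D_j\le\varepsilon^6=h^3$$
on the box. Condition (4) also gives $16\Gamma h\le\varepsilon$ and $\omega(h)\le D_1h\le\varepsilon/8$. By Lemma 3(b), the simulation step does not fail.

For a selected cut of type (ii), nonexpansiveness of $P_C$ gives $r(\hat x)\le\varepsilon/2+h^3\le\varepsilon$. For one of type (iii), replacing $G(y)$ by $F(y)$ changes its values on $T$ by at most $h^3(2\sqrt n+2h)\le h^2/2$. The verified cuts therefore exclude $T$. □

## 4 THE OPTIMAL RATE OF CONVERGENCE

### 4.1 THE UPPER BOUND

From now on, the search step of iteration $k$ is performed as follows, with $L_k=\ln(1/\varepsilon_k)$.

**Search rule.** Run Slice$(m)$ for the powers of two $m\ge1$ with $m^{2^n}\le L_k$, largest first. Then run Centroid$(K_0,F,h)$ for $h=\varepsilon_k^2,\varepsilon_k^4,\varepsilon_k^8,\dots$. Stop at the first run that does not fail, and use its cuts.

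By Section 3.1, this rule terminates for every continuous $F$, so Theorem 1 applies.

For $0<\varepsilon<1$, let $N(\varepsilon)$ be the number of evaluations of $F$ made up to the end of the first serious iteration with $\varepsilon_k\le\varepsilon$. All iterates produced from that moment on have residual at most $\varepsilon$.

**Theorem 2** *Let $F$ be continuous, $\operatorname{dist}(x^0,M)\le R$ and $A\ge1$. There is a constant $c$, depending only on $n$ and $R$, for which the following hold.*

*(a) Suppose that $F$ is $C^\infty$ near $\Omega$ and, for some $s\ge1$, $D_j\le A^{j+1}(j!)^s$ for all $j\ge0$. Then*
$$N(\varepsilon)\le c\,\big(\ln\tfrac1\varepsilon\big)^{1-2^{-n}}+c',$$
*where $c'$ depends only on $n,R,A,s$.*

*(b) Suppose that $F$ is $C^p$ near $\Omega$, $p\ge1$, and $D_j\le A$ for $0\le j\le p$. Then*
$$N(\varepsilon)\le c\,p^{-2^{1-n}}\ln\tfrac1\varepsilon+c',$$
*where $c'$ depends only on $n,R,A,p$.*

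Every real analytic $F$ satisfies the hypothesis of (a) with $s=1$ and some $A$. The case $s>1$ gives the Gevrey classes.

**Proof** We first bound the cost of one search when $L_k\ge\bar L$. The threshold $\bar L$ may depend on the same data as $c'$.

In case (a), the first value of $m$ tried satisfies $\frac12L_k^{2^{-n}}\le m\le L_k^{2^{-n}}$. Hence $8\nu_n\le8\sqrt{L_k}$, and $D_j\le\exp(O(\sqrt{L_k}\ln L_k))$ for all $j\le8\nu_n$. So (4) holds if $\bar L$ is large enough. By Lemma 4, the first run succeeds and costs at most $2c_nL_k^{1-2^{-n}}$.

In case (b), suppose first that $p\ge8$. Let $m_*$ be the largest power of two with $8m_*^{2^{n-1}}\le p$. Then $m_*\ge p^{2^{1-n}}/16$. If $\bar L$ is large enough, $m_*^{2^n}\le L_k$ and Slice$(m_*)$ does not fail. The search therefore costs at most
$$c_nL_k\Big(\frac1{m_*}+\frac1{2m_*}+\cdots\Big)\le32c_n\,p^{-2^{1-n}}L_k .$$
If $p<8$, Lemma 3(b) shows that Centroid$(K_0,F,\varepsilon_k^2)$ does not fail when $\bar L$ is large enough. The cost is then at most $(2c_n+50n)L_k$, and $p^{-2^{1-n}}\ge1/8$.

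In both cases, a search with $L_k\ge\bar L$ costs at most $\eta L_k^\gamma$. Here $\gamma=1-2^{-n}$ and $\eta=2c_n$ in (a). In (b), $\gamma=1$ and $\eta$ is $p^{-2^{1-n}}$ times a constant depending only on $n$.

A search with $L_k<\bar L$ has cost bounded in terms of the data of $c'$. Indeed, by Lemma 3(b) it ends at the latest when $h\le\varepsilon_k/(16\Gamma+8D_1)$.

Finally, all iterations counted in $N(\varepsilon)$ have $L_k\le\max\{L_0,2\ln\frac1\varepsilon\}$. The value $L_k$ doubles at each serious iteration, and at most $R^2$ iterations are null. Summing a geometric series, and using $\gamma\ge1/2$, gives
$$N(\varepsilon)\le(R^2+4)\,\eta\,\big(2\ln\tfrac1\varepsilon\big)^\gamma+c'.\qquad\square$$

### 4.2 THE LOWER BOUND

Take $C=[-1,1]^n$, $x^0=0$ and $R=\sqrt n$, so that $\Omega$ is the ball of radius $6\sqrt n$ about the origin.

**Theorem 3** *Consider any deterministic method that makes at most $N\ge2$ adaptive queries at points of $\mathbb R^n$, receives $F$ and its Jacobian at each of them, and then returns a point $x\in C$. There is a constant $c>0$, depending only on $n$, for which the following hold.*

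*(a) There is a polynomial mapping $F$ with $M\neq\emptyset$ and $D_j\le j!$ for all $j\ge0$, for which the returned point satisfies*
$$r(x)\ge\exp\big(-c\,N^{2^n/(2^n-1)}\ln N\big).$$

*(b) For each $p\ge2$ there is a $C^\infty$ mapping $F$ with $M\ne\emptyset$ and $D_j\le1$ for $0\le j\le p$, for which*
$$r(x)\ge c''\exp\big(-c\,p^{2^{1-n}}(\ln p)\,N\big),$$
*where $c''>0$ depends only on $n$ and $p$.*

The mappings in (a) satisfy the hypothesis of Theorem 2(a) for all $A,s\ge1$. Thus the worst-case number of evaluations on each of those classes lies between constant multiples of
$$\Big(\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\Big)^{1-2^{-n}}\quad\text{and}\quad\big(\ln(1/\varepsilon)\big)^{1-2^{-n}}$$
for small $\varepsilon$. In the same way, part (b) shows that the dependence on $p$ in Theorem 2(b) is optimal up to a factor $\ln p$.

**Proof** We construct a resisting oracle in the sense of [8]. We may assume that exactly $N$ queries are made. Regard the output as one more query, so that there are $J=N+1$ points $y^1,\dots,y^J$.

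In case (a), let $m\ge2$ be the least integer with $m^{2^n-1}>J$. In case (b), let $m\ge2$ be the least integer with $m^{2^{n-1}}\ge p$. Thus
$$m\le2J^{1/(2^n-1)}\ \text{ in (a)},\qquad m\le2p^{2^{1-n}}\ \text{ in (b)}.\tag{5}$$
Define $\nu_l$ and $\tau_l$ by (2), and put $\theta=1/(8n^2\nu_n^2)$. The *core* of an interval is the concentric interval whose length is smaller by the factor $2n$.

*Step 1: boxes and vanishing functions.* We construct boxes $C=B_0\supset B_1\supset\dots\supset B_J$ and smooth functions $H_k\ge0$ on $\mathbb R^n$, with $H_0=1$. Both $B_k$ and $H_k$ will depend only on $y^1,\dots,y^k$. They will have three properties.

- (P1) Side $l$ of $B_k$ has half-length $\rho_{k,l}=\theta^{\lfloor k/\tau_l\rfloor}$. Whenever a side changes, the new side lies in the core of the old one.
- (P2) $4^{-n}\le H_k\le1$ on $B_k$.
- (P3) $H_k$ and $\nabla H_k$ vanish at $y^1,\dots,y^k$.

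Write $k=\sum_{i=1}^nk_i\tau_i$, with $0\le k_i<\nu_i$ for $i<n$. In case (a) we also have $k_n<\nu_n$. Divide the first $k$ queries into consecutive groups. Group $n$ consists of the earliest $k_n\tau_n$ queries, group $n-1$ of the next $k_{n-1}\tau_{n-1}$, and so on.

We maintain functions $f_1,\dots,f_n$ such that $f_i$ vanishes on group $i$ and $\frac12\le|f_i|\le1$ on $B_k$. We take $f_i=1$ when group $i$ is empty. Then $H_k=\prod_if_i^2$ satisfies (P2) and (P3).

To pass from $k-1$ to $k$, let $i\le n$ be the largest index such that $\tau_i$ divides $k$. The groups above $i$ do not change, and we keep their functions. The groups below $i$ become empty. It remains to choose $f_i$ and to shrink sides $1,\dots,i$ by the factor $\theta$.

Suppose first that we are in case (a), or that $i<n$. Group $i$ then has fewer than $\nu_i\tau_i=\nu_1\cdots\nu_i$ points. By counting dimensions, some nonzero polynomial $f_i(x_1,\dots,x_i)$, of degree less than $\nu_l$ in each $x_l$, vanishes on the group.

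Let $B'$ be obtained from $B_{k-1}$ by replacing its first $i$ sides by their cores. Normalize $f_i$ so that $\max_{B'}|f_i|=|f_i(\xi)|=1$ for some $\xi\in B'$. Markov's inequality [4] states that $\max|P'|\le d^2\max|P|$ on $[-1,1]$ for polynomials of degree at most $d$. It gives
$$|\partial_lf_i|\le2n\nu_n^2/\rho_{k-1,l}\quad\text{on }B',\qquad l\le i .$$
Choose $B_k\subset B'$ containing $\xi$, with the half-lengths prescribed in (P1). On $B_k$ we have $|f_i-f_i(\xi)|\le n\cdot2n\nu_n^2\cdot2\theta=\frac12$, as required.

Now suppose that $i=n$ in case (b). The core of side $n$ of $B_{k-1}$ contains $2n\nu_n^2>\tau_n$ disjoint open intervals of half-length $2\rho_{k,n}$. One of them, say with center $b$, contains the last coordinate of none of the latest $\tau_n$ queries. It also avoids the last coordinates of all earlier queries, because it lies inside the interval chosen at the previous step of this kind.

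Take $[b-\rho_{k,n},b+\rho_{k,n}]$ as side $n$ of $B_k$, and choose the other sides in any way that satisfies (P1). Put
$$f_n(x)=\psi\big((x_n-b)/\rho_{k,n}\big),$$
where $\psi$ is a fixed smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. This completes the construction.

*Step 2: the answers.* Let $b^j$ be the center of $B_j$, let $E_j=\operatorname{diag}(\rho_{j,1}^{-2},\dots,\rho_{j,n}^{-2})$, and put $\lambda=4^n$. Define
$$\Phi_k(x)=\sum_{j=1}^k\lambda^jH_{j-1}(x)\,E_j(x-b^j).$$
We answer the query $y^k$ with the value and the Jacobian of $\sigma\Phi_k$. The constant $\sigma>0$ is specified in Step 4 and does not depend on the queries.

After the last query, set
$$\bar x=b^J,\qquad v=\Phi_J(\bar x)/H_J(\bar x),\qquad U=\Phi_J-H_Jv .$$
Let $\Lambda_0$ be the Lipschitz constant of $U$ on $C$, and put $\Lambda=\theta^{-J}\|v\|+4^n\Lambda_0$. The final mapping is $F=\sigma\Phi$, where
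$$\Phi(x)=\Phi_J(x)+H_J(x)\big(\Lambda(x-\bar x)-v\big).$$
By (P3), $F$ agrees with every answer given. In case (a) it is a polynomial.

*Step 3: $\bar x$ is a Minty solution.* Write $\|x\|_j^2=\langle E_jx,x\rangle$. By (P1), each coordinate of $\bar x$ lies in the core of the corresponding side of $B_j$. Hence $\|\bar x-b^j\|_j\le\frac12$, and
$$g_j(x):=\langle E_j(x-b^j),x-\bar x\rangle\ge\|x-b^j\|_j^2-\tfrac12\|x-b^j\|_j .$$
It follows that $g_j\ge-\frac1{16}$ everywhere, and that $g_j\ge\frac12$ outside $B_j$.

Let $x\in C\setminus B_J$, and let $k$ be the largest index with $x\in B_k$. Consider
$$\langle\Phi_J(x),x-\bar x\rangle=\sum_{j=1}^J\lambda^jH_{j-1}(x)g_j(x).$$
The terms with $j>k+1$ are nonnegative. By (P2), the term $j=k+1$ is at least $\lambda^k/2$, and each term with $j\le k$ is at least $-\lambda^j/16$. The sum is therefore at least $\lambda^k(\frac12-\frac1{12})\ge\frac14$.

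Moreover $\|x-\bar x\|\ge\theta^J$, so $\langle\Lambda(x-\bar x)-v,x-\bar x\rangle\ge0$. We conclude that
$$\langle\Phi(x),x-\bar x\rangle\ge\tfrac14\qquad(x\in C\setminus B_J).\tag{6}$$
For $x\in B_J$, use $\Phi(x)=U(x)+\Lambda H_J(x)(x-\bar x)$ and $U(\bar x)=0$ to obtain
$$\langle\Phi(x),x-\bar x\rangle\ge(4^{-n}\Lambda-\Lambda_0)\|x-\bar x\|^2\ge0 .$$
Thus $\bar x\in M$.

*Step 4: the size of $\Phi$.* Put $R_1=6\sqrt n+1$. In case (a), let $\|f\|_*$ be the maximum of $|f|$ on the complex polydisc of radius $R_1$. In case (b), let
$$\|f\|_*=\sum_{|\alpha|\le p}\frac1{\alpha!}\max_{[-R_1,R_1]^n}|\partial^\alpha f| .$$
For a mapping, take the largest of the norms of its components. Both norms are submultiplicative. Up to a factor depending only on $n$, both bound the values and the Lipschitz constant on $C$; in case (a) this follows from Cauchy's estimate.

Call a quantity *moderate* if, for every sequence of queries, it is at most $\kappa\exp(c\,mJ\ln m)$. Here $c$ depends only on $n$. The factor $\kappa$ equals $1$ in case (a), and depends only on $n$ and $p$ in case (b). Since $\ln(1/\theta)=\ln(8n^2)+2^n\ln m$, the numbers $\theta^{-mJ}$ and $\lambda^J$ are moderate.

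Bernstein's growth inequality [4] implies that
$$|P(\zeta)|\le(2|\zeta|+1)^d\max_{[-1,1]}|P|$$
for complex $\zeta$ and polynomials $P$ of degree at most $d$. Apply it in each variable to a polynomial factor $f_i$ created at step $k$. This factor is bounded by $1$ on $B_k$. On the polydisc of radius $R_1+1$ we get
$$\ln|f_i|\le\sum_{l\le i}\nu_l\Big(\ln(2R_1+5)+\frac J{\tau_l}\ln\frac1\theta\Big).$$
Now $\nu_l/\tau_l=m$, and $\nu_l\le m\tau_i\le mJ$ because $\tau_i$ divides $k$. Hence $\|f_i\|_*$ is moderate; in case (b) we also use Cauchy's estimates.

A factor built from $\psi$ has norm at most a constant, depending on $p$, times $\theta^{-pJ/\tau_n}$. This is moderate too, since $p\le\nu_n=m\tau_n$.

It follows in turn that $\|H_k\|_*$, $\|\Phi_J\|_*$, $\|v\|$, $\Lambda_0$, $\Lambda$ and $\|\Phi\|_*$ are moderate. Let $W$ be the resulting bound on $\|\Phi\|_*$, which does not depend on the queries.

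In case (a), take $\sigma=1/(\sqrt n\,W)$. Cauchy's estimate on the discs $\{x+\zeta e:|\zeta|\le1\}$, with $x\in\Omega$ and $\|e\|=1$, gives $D_j\le j!$ for all $j$. In case (b), take $\sigma=1/(\sqrt n\,p!\,W)$, which gives $D_j\le1$ for $j\le p$. In both cases $1/\sigma$ is moderate and $D_0\le1$.

*Step 5: the residual.* The output $x=y^J$ satisfies $H_J(x)=0$, so $x\notin B_J$ by (P2). Let $z=P_C[x-F(x)]$. The projection inequality gives $\langle F(x),z-\bar x\rangle\le\langle x-z,z-\bar x\rangle$. Together with (6), this yields
$$\frac\sigma4\le\langle F(x),x-\bar x\rangle\le\big(\|F(x)\|+\|z-\bar x\|\big)\,r(x)\le3\sqrt n\,r(x).$$
So $1/r(x)$ is moderate. Substituting (5) and $J=N+1$ proves both claims. □

## 5 CONCLUDING REMARKS

Under the assumptions of [11], Algorithm 2 converges to a solution. With the search rule of Section 4.1, it also attains the best worst-case exponent, $1-2^{-n}$, available to deterministic methods on analytic and Gevrey problems. The lower bound allows Jacobian information, so it applies to Newton-type methods as well.

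These results concern the number of evaluations of $F$ in fixed dimension. They do not charge for projections or for computations with polytopes, and we make no claim of practical efficiency. The mapping in Theorem 3 depends on the method and on $N$. The theorem therefore does not exclude faster asymptotic convergence on one fixed problem, for example under an error bound.

We do not know whether the logarithmic gaps between Theorems 2 and 3 can be closed. It also remains open whether the same lower bound holds for monotone mappings or for randomized methods.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

[2] R. S. Burachik and R. Díaz Millán. A projection algorithm for non-monotone variational inequalities. *Set-Valued and Variational Analysis*, 28:149–166, 2020.

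[3] C. D. Dang and G. Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Computational Optimization and Applications*, 60:277–310, 2015.

[4] R. A. DeVore and G. G. Lorentz. *Constructive Approximation.* Springer, Berlin, 1993.

[5] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

[6] C.-P. Lee and S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470.

[7] I. Lobel, R. Paes Leme and A. Vladu. Multidimensional binary search for contextual decision-making. arXiv:1611.00829.

[8] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

[9] T. J. Rivlin. *Chebyshev Polynomials*, second edition. Wiley, New York, 1990.

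[10] A. Soleymani, G. Farina and P. Jaillet. Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691.

[11] M. V. Solodov. A class of globally convergent algorithms for pseudomonotone variational inequalities. In M. C. Ferris, O. L. Mangasarian and J.-S. Pang, editors, *Complementarity: Applications, Algorithms and Extensions*, Chapter 14. Kluwer, 2001.

[12] M. V. Solodov and B. F. Svaiter. Forcing strong convergence of proximal point iterations in a Hilbert space. *Mathematical Programming*, 87:189–202, 2000.

[13] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014. (For the theorems of Helly and John used in Section 3.2.)

[14] M. Ye and Y. He. A double projection method for solving variational inequalities without monotonicity. *Computational Optimization and Applications*, 60:141–150, 2015.
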